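# A Dichotomy for Zeroth-Order Coordinate Stencils in Decentralized Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order (ZO) coordinate method evaluates each random sample on a small pattern of points, called a stencil, and then discards the sample. The forward and central stencils of the decentralized method ZOOM both give the rate $\mathcal O(\sqrt{p/(nT)})$. We determine, for every finite family of stencils, whether a faster rate is possible. Call a family *blind* if ridge functions along all coordinate axes, or along all main diagonals, are affine on each of its stencils. With a blind family, an $\epsilon$-stationary point takes $\tilde\Theta(p/(n\epsilon^4))$ iterations. With any other family, it takes between $\tilde\Omega(p/(n\epsilon^3))$ and $\tilde{\mathcal O}(p^2/(n\epsilon^3))$ iterations. The lower bounds hold in polylogarithmic dimension, so only the exponents $4$ and $3$ occur. Two blind stencils can form a family that is not blind, and even exact knowledge of all off-diagonal Hessian entries can fail to improve the exponent $4$.

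## 1. Introduction

Optimization by agents that communicate only with their neighbors goes back at least to [1], and gradient methods for it are well developed [2]. In the stochastic setting, $n$ agents solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi}[F_i(x,\xi)].\tag{1}$$

When $F_i$ is a simulator or a black-box model, only its values are available, and derivatives are replaced by finite differences [3].

Several decentralized ZO methods address (1) for non-convex costs [4–8]. ZOOM [7] draws a fresh sample, selects $n_c$ coordinates, and takes either forward or central differences along them. Both options have the rate $\mathcal O(\sqrt{p/(nT)})$ for the squared gradient norm after $T$ iterations. The same rate appears in [5] and in the recent variant [8]. It corresponds to $p/(n\epsilon^4)$ iterations for a gradient of norm $\epsilon$.

These analyses assume that every sample function is smooth. Under such an assumption, variance reduction lowers the exponent from $4$ to $3$ [9–12]. The ZO method of [11] does so by evaluating one sample around two successive iterates, which a fixed coordinate stencil cannot do.

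Existing lower bounds do not say which stencils lose this speedup. The bounds of [13, 14] concern derivative oracles in high dimension. The ZO bound $\Omega(p\epsilon^{-4})$ of [15] does not require smooth samples, and it needs $p\gtrsim\epsilon^{-2}$. Recent bounds in fixed dimension concern exact oracles [16, 17].

In this paper, we ask whether the agreement between the two options of ZOOM is a coincidence, and which other stencils would do better. We answer for all stencils at once, with a criterion that can be checked by linear algebra.

- **Upper bound.** If a family is not blind, its values at many scales determine the Hessian stably. This gives the rate $\tilde{\mathcal O}((p^2/(nT))^{2/3})$ without ever reusing a sample.
- **Lower bound.** If a family is blind, no algorithm beats $\sqrt{p/(nT)}$ by more than logarithmic factors. Both options of ZOOM are blind.

The algorithm combines the recursion of [9, 10], the Hessian-based increments of [12], and a Calderón reproducing formula [18]. The lower bound uses gates in the manner of [13] and a bitwise information bound in the manner of [19]. Recursive hard instances also appear in [15–17]. Ours differs in that all information about its main secrets, until they are guessed, is carried by a sum of ridge functions.

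## 2. Background and Assumptions

### 2.1. Graph Theory

The agents are the vertices of an undirected graph $\mathcal G$. In one iteration, an agent may send one vector to each neighbor. If $\mathcal G$ is connected, the agents can compute an exact average in at most $2n$ iterations by passing sums up and down a spanning tree.

### 2.2. Smooth Function

A differentiable function is $L_f$-smooth if its gradient is $L_f$-Lipschitz in the Euclidean norm.

### 2.3. Gradient Approximation

A *stencil* is a finite set $\mathcal S\subset\mathbb R^m$ with at least two points. We fix a finite family $\mathfrak S$ of stencils. A *placement* is a $p\times m$ matrix $P$ whose columns are signed coordinate vectors on distinct coordinates.

In a *call*, agent $i$ chooses $\mathcal S\in\mathfrak S$, a placement $P$, a point $x$ and a radius $\delta>0$. It receives

$$\big(F_i(x+\delta Pv,\xi)\big)_{v\in\mathcal S}$$

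for a fresh sample $\xi$. Each agent makes at most one call per iteration. Algorithms may be adaptive and randomized.

With $m=n_c$ and a common radius, the two options of [7] are $\{0,e_1,\dots,e_m\}$ and $\{\pm e_1,\dots,\pm e_m\}$.

### 2.4. Blind Stencils

A direction $\omega\in\mathbb R^m$ is *invisible* to $\mathcal S$ if, for every $\varphi:\mathbb R\to\mathbb R$, the function $v\mapsto\varphi(\langle\omega,v\rangle)$ agrees on $\mathcal S$ with an affine function. Otherwise it is *visible*.

A *dependency* of $\mathcal S$ is a vector $(c_v)$ with $\sum_vc_v=0$ and $\sum_vc_vv=0$. By duality, $\omega$ is invisible exactly when every dependency sums to zero on every level set of $\langle\omega,\cdot\rangle$. Patterns with vanishing line sums are known in discrete tomography as switching components [20].

**Definition 1.** The family $\mathfrak S$ is *blind* if at least one of the following holds:

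- **(A)** all of $e_1,\dots,e_m$ are invisible to all of its stencils;
- **(B)** all vectors in $\{\pm1\}^m$ are invisible to all of its stencils.

### 2.5. Assumptions

We use Assumptions 1–4 of [7], with the initial gap made explicit.

**Assumption 1.** $\mathcal G$ is connected.

**Assumption 2.** $f$ attains its minimum $f^*$, and $f(0)-f^*\le\Delta$.

**Assumption 3.** Each $F_i(\cdot,\xi)$ is almost surely $L_f$-smooth.

**Assumption 4.** $\mathbb E[(\partial_jF_i(x,\xi)-\partial_jf_i(x))^2]\le\zeta^2$ for all $i,j,x$. We write $\sigma_1^2=p\zeta^2$.

The similarity assumption of [7] is not needed for our upper bounds. It holds in our lower bounds, where all agents have the same cost.

Throughout, positive constants $c,C$ and those hidden in $\mathcal O(\cdot)$ depend only on $\mathfrak S$. We put

$$\Lambda=\ln\big(p+\sigma_1/\epsilon+L_f\Delta/\epsilon^2\big).$$

Let $T^*$ be the least number of iterations in which some algorithm returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every admissible problem.

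## 3. Proposed Algorithm

### 3.1. Algorithm Description

Algorithm 1, ZO Stencil Tracking (ZOST), uses two estimators supplied by Lemma 2. The first, $g_{i,j}(x)$, estimates $\partial_jf_i(x)$. The second, $d_i(x,w)$, estimates the change of the gradient between $x$ and $x+w$.

> **Algorithm 1: ZOST**
>
> **Input:** positive integers $K,M,B_0,B$. **Initialize:** $x_0=0$.
>
> For $k=0,\dots,K-1$:
> 1. If $M$ divides $k$, agent $i$ averages $B_0$ independent copies of $(g_{i,j}(x_k))_{j\le p}$. Let $u_k$ be the network average.
> 2. Otherwise, agent $i$ averages $B$ independent copies of $d_i(x_{k-1},x_k-x_{k-1})$. Let $u_k$ be $u_{k-1}$ plus the network average.
> 3. Every agent sets $x_{k+1}=x_k-u_k/(2L_f)$.
>
> **Output:** $x_k$ for a uniformly random $k<K$.

### 3.2. Convergence Analysis

**Theorem 1.** Let Assumptions 1–4 hold, with $p\ge C$, $\epsilon\le\sigma_1$ and $\epsilon\sigma_1\le L_f\Delta$. With suitable parameters, ZOST shows that

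$$T^*=\mathcal O\Big(\frac{p\sigma_1^2L_f\Delta}{n\epsilon^4}+\frac{(p+n)L_f\Delta}{\epsilon^2}\Big)\quad\text{for every family},\tag{2a}$$

$$T^*=\mathcal O\Big(\frac{\Lambda p^2\sigma_1L_f\Delta}{n\epsilon^3}+\frac{(p+n)L_f\Delta}{\epsilon^2}\Big)\quad\text{if }\mathfrak S\text{ is not blind}.\tag{2b}$$

**Theorem 2.** Let $p\ge C\Lambda^2$, $\epsilon\le\sigma_1$ and $C\Lambda\epsilon\sigma_1\le L_f\Delta$. On every connected graph,

$$T^*\ge c\,\frac{p\sigma_1^2L_f\Delta}{\Lambda n\epsilon^4}\quad\text{if }\mathfrak S\text{ is blind},\tag{3a}$$

$$T^*\ge c\,\frac{p\sigma_1L_f\Delta}{\Lambda n\epsilon^3}\quad\text{for every family}.\tag{3b}$$

**Remark 1 (the dichotomy).** Take $L_f=\Delta=\sigma_1=1$, $p\ge C\Lambda^2$ and $\epsilon\le\min\{n^{-2},1/(C\Lambda)\}$. The last terms in (2) are then dominated, and

$$\text{blind:}\quad \frac{cp}{\Lambda n\epsilon^4}\le T^*\le\frac{Cp}{n\epsilon^4},\qquad\qquad\text{not blind:}\quad\frac{cp}{\Lambda n\epsilon^3}\le T^*\le\frac{C\Lambda p^2}{n\epsilon^3}.$$

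The two cases are separated once $1/\epsilon\gg p\Lambda^2$.

The proofs rest on four lemmas. The first explains why only axes and diagonals enter Definition 1.

**Lemma 1.** Suppose $\mathfrak S$ is not blind, and let $p_0=m^2\max_{\mathcal S\in\mathfrak S}|\mathcal S|^2$. For every nonzero $\omega\in\mathbb R^{p_0}$ there is a placement $P$ into $\mathbb R^{p_0}$ such that $P^\top\omega$ is visible to some stencil of $\mathfrak S$.

*Proof.* Some $e_j$ is visible to a stencil $\mathcal S_1$, and some sign vector $s$ is visible to a stencil $\mathcal S_2$.

If $\omega$ has at least $m-1$ zero entries, choose $P$ so that $P^\top\omega$ is a nonzero multiple of $e_j$. If $\omega$ has $m$ entries of the same nonzero absolute value, make $P^\top\omega$ a nonzero multiple of $s$.

Otherwise, the entries of $\omega$ take at least $m|\mathcal S_1|^2$ distinct values. Form $m$ disjoint groups of $|\mathcal S_1|^2$ such values. The nonzero polynomial $\omega'\mapsto\prod_{v\ne v'\in\mathcal S_1}\langle\omega',v-v'\rangle$ has degree less than $|\mathcal S_1|^2$, so it does not vanish identically on the product of these groups. Hence some $P^\top\omega$ separates all points of $\mathcal S_1$. This direction is visible, because $\mathcal S_1$ has a nonzero dependency. ∎

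**Lemma 2.** Let $p\ge C$, $0<\delta\le\tau\le\zeta/L_f$ and $\ell=\ln(\zeta/(L_f\delta))\ge1$. Put $\tilde f_i(x)=\mathbb Ef_i(x+\tau Z)$ with $Z\sim\mathcal N(0,I_p)$. There is a constant $C_*\ge1$ with the following properties.

(a) For every family, two calls give an estimator $g_{i,j}(x)$ with bias at most $C_*L_f\delta$ and variance at most $C_*\zeta^2$.

(b) If $\mathfrak S$ is not blind, five calls give an estimator $d_i(x,w)$ with

$$\mathbb E\|d_i\|^2\le C_*\ell^2p^3L_f^2\|w\|^2,$$

$$\|\mathbb Ed_i-\nabla\tilde f_i(x+w)+\nabla\tilde f_i(x)\|\le C_*pL_f\delta\|w\|/\tau.$$

For the lower bound, fix a smooth function $\phi$ supported in $(-4,4)$ with $\phi(t)=t$ on $[-2,2]$.

**Lemma 3.** Let $N=2^J\ge2$. There is an infinitely differentiable function $G$ of $(y,z)\in\mathbb R^d\times\mathbb R^{(2J+1)d'}$ that depends on an ordered list of *keys*. The list consists of hard keys $\theta_1,\dots,\theta_N\in\{\pm1\}^d$ and fewer than $3N$ free keys in $\{\pm1\}^{d'}$, and it ends with a free key. There is also a rule, depending only on a point and a key, that says whether the point *hits* the key. The following hold with absolute constants.

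(a) $G$ attains its minimum, $G(0)-\min G\le CN$, and $\|\nabla^2G\|\le CJ$.

(b) A fixed point hits a uniformly random hard key with probability at most $e^{-d/50}$, and a uniformly random free key with probability at most $e^{-d'/50}$.

(c) $\|\nabla G\|\ge c_0$ at every point that does not hit the last key.

(d) For each $k$ there is a function $G_k$, depending only on the keys before $\theta_k$, such that $G=G_k-\Phi$ near every point that hits neither $\theta_k$ nor any later free key. Here

$$\Phi(y)=\frac1d\sum_{k=1}^N\sum_{j=1}^d\theta_{kj}\,\phi(\sqrt d\,y_j-8k).$$

We now scale $G$. Let $d$ be the power of two in $(p/4,p/2]$, let $\epsilon_1=4\epsilon/c_0$, and let $C_1$ be a large constant. Choose a length $h$ and a $p\times p$ matrix $U$ as follows.

- For (3b), take $h=C_1\Lambda\sigma_1/L_f$ and $U=I$.
- For (3a) under (A), take $h=C_1\Lambda\epsilon/L_f$ and $U=I$.
- For (3a) under (B), take $h=C_1\Lambda\epsilon/L_f$. The first $d$ rows of $U$ are the rows of a $d\times d$ Hadamard matrix, extended periodically to length $p$ and divided by $\sqrt p$. The remaining rows form an orthonormal basis of their orthogonal complement.

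In the last case, the Gram matrix of the first $d$ rows has eigenvalues in $\{\lfloor p/d\rfloor d/p,\lceil p/d\rceil d/p\}$. So the singular values of $U$ always lie in $[1/2,2]$. Define

$$\varphi_{kj}(x)=\frac{\epsilon_1h}{d}\,\phi\big(\sqrt d\,(Ux)_j/h-8k\big),\qquad k\le N,\ j\le d.$$

**Lemma 4.** In each of these three cases there are smooth functions $\Xi_e$, at most $Cp$ of which are nonzero at any point, with the following properties.

(a) If the $\xi_e$ are independent standard Gaussians clipped to $[-\Lambda,\Lambda]$, then $\Xi=\sum_e\xi_e\Xi_e$ has mean zero, is $L_f/2$-smooth, and satisfies $\mathbb E(\partial_j\Xi)^2\le\zeta^2$ for all $j$.

(b) For every call there are finitely supported vectors $\alpha_{kj}$, determined by the call, such that $\varphi_{kj}=\sum_e\alpha_{kj,e}\Xi_e$ at all of its points and

$$\sum_{k,j}\|\alpha_{kj}\|^2\le C\epsilon^2/\sigma_1^2.$$

Lemmas 2–4 are proved in the appendix.

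**Proof of Theorem 1.** Take $M=1$ for (2a) and $M=\lceil\sigma_1/(\ell p\epsilon)\rceil$ for (2b). Set

$$\tau=\frac{\epsilon}{16L_f\sqrt p},\qquad\delta=\frac{\tau\epsilon}{4C_*p\sigma_1},\qquad K=\Big\lceil\frac{6L_f\Delta}{\epsilon^2}\Big\rceil,$$

$$B_0=\Big\lceil\frac{12C_*\sigma_1^2}{n\epsilon^2}\Big\rceil,\qquad B=\Big\lceil\frac{3C_*\ell^2p^3M}{n}\Big\rceil.$$

Then $1\le\ell=\mathcal O(\Lambda)$ and $M\le2\sigma_1/\epsilon$. Smoothness gives

$$\|\nabla f(x_k)\|^2+\tfrac12\|u_k\|^2\le4L_f\big(f(x_k)-f(x_{k+1})\big)+\|u_k-\nabla f(x_k)\|^2.\tag{4}$$

Let $k_0$ be the largest multiple of $M$ not exceeding $k$. Sums over $l$ below run over $k_0\le l<k$. By Lemma 2, the error $u_k-\nabla f(x_k)$ splits into three parts.

1. The centered sampling errors are orthogonal. Their sum has second moment at most $\frac{\epsilon^2}{12}+\frac1{12M}\sum_l\mathbb E\|u_l\|^2$.
2. The bias of $u_{k_0}$ and the differences $\nabla\tilde f-\nabla f$ at $x_{k_0}$ and $x_k$ have total norm at most $C_*L_f\delta\sqrt p+2L_f\tau\sqrt p\le\epsilon/6$.
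3. The biases of the increments have total norm at most $\frac1{4M}\sum_l\|u_l\|$.

Therefore

$$\mathbb E\|u_k-\nabla f(x_k)\|^2\le\frac{\epsilon^2}3+\frac1{2M}\sum_l\mathbb E\|u_l\|^2.$$

Insert this into (4) and sum over $k$. Each $l$ occurs at most $M$ times, so the terms $\|u_l\|^2$ are absorbed by the left side. We obtain

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{4L_f\Delta}K+\frac{\epsilon^2}3\le\epsilon^2.$$

The number of iterations is at most $2pB_0\lceil K/M\rceil+5BK\,\mathbf 1_{M>1}+2nK$. For $M=1$ this gives (2a). For $M>1$ we have $M\le2\sigma_1/(\ell p\epsilon)$, which gives (2b). If the choice for (2b) yields $M=1$, then $\sigma_1/\epsilon\le\ell p$, and (2a) implies (2b). ∎

**Proof of Theorem 2.**

*The instance.* Let $d'=\lceil350\Lambda\rceil$. Let $N=2^J$ be the largest power of two with $CN\epsilon_1h\le\Delta$, where $C$ is the constant in Lemma 3(a). The hypotheses give $2\le N\le e^\Lambda$ and $d+(2J+1)d'\le p$.

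Regard $G$ as a function on $\mathbb R^p$ that ignores the remaining coordinates. Draw all keys independently and uniformly, and give every agent

$$F(x,\xi)=f(x)+\Xi(x),\qquad f(x)=\epsilon_1h\,G(Ux/h).$$

For large $C_1$, the function $f$ is $L_f/2$-smooth, so Assumptions 2–4 hold. We say that $x$ hits a key if $Ux/h$ does. By Lemma 3(c), $\|\nabla f(x)\|\ge2\epsilon$ unless $x$ hits the last key.

List the $nT$ calls in order, and count the output as one more call with no answer. Let $Q=nT+1$ and suppose that

$$Q\le c_1Nd\sigma_1^2/\epsilon^2\tag{5}$$

for a small constant $c_1$. Then the calls contain at most $e^{5\Lambda}$ points in total. We show that the output hits the last key with probability at most $1/2$.

Except with probability $1/8$, no clipping affects any answer. We may therefore use unclipped Gaussians at that cost.

*Choosing a key.* Define the *cost of key $k$* as the sum of $\sum_j\|\alpha_{kj}\|^2$ over all calls. By Lemma 4(b) and (5), the total cost of all hard keys is at most $Nd/25600$. By Markov's inequality, there is a fixed $k$ whose cost exceeds $d/3200$ with probability at most $1/8$.

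Consider a *modified run*, with the same randomness, in which $G$ is replaced by $G_k-\Phi$. Stop it just before any call that would raise the cost of key $k$ above $d/3200$.

Suppose that the true output hits the last key and that the true cost of key $k$ is at most $d/3200$. By Lemma 3(d), both runs make the same calls up to and including the first call that hits $\theta_k$ or a later free key. It therefore suffices to bound the probability of such a hit in the modified run.

*Later free keys.* These are independent of the modified run. By Lemma 3(b), it hits one of them with probability at most $3Ne^{5\Lambda}e^{-d'/50}\le1/8$.

*The key $\theta_k$.* Condition on all other keys and on the internal randomness of the algorithm. Let $Y$ be the transcript of the modified run. By Lemma 4(b), each answer is a known function of the Gaussian vector $\xi-\sum_j\theta_{kj}\alpha_{kj}$. Flipping $\theta_{kj}$ therefore contributes at most $2\|\alpha_{kj}\|^2$ to the Kullback–Leibler divergence in each call.

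The bits of $\theta_k$ are independent, so the chain rule and convexity give

$$I(\theta_k;Y)\le\sum_jI\big(\theta_{kj};Y\mid(\theta_{kj'})_{j'\ne j}\big)\le\sum_j2\,\mathbb E\sum_{\text{calls}}\|\alpha_{kj}\|^2\le\frac d{1600}.$$

If $Y$ were independent of $\theta_k$, a hit would have probability at most $e^{5\Lambda-d/50}\le e^{-d/100}$. Fano's inequality thus bounds the probability of a hit by

$$\frac{d/1600+\ln2}{d/100}\le\frac18.$$

The four exceptional probabilities sum to at most $1/2$. Hence $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$ on average over the keys, and so for some fixed choice of them. A successful algorithm must violate (5). Since $N\ge c\Delta/(\epsilon h)$ and $d>p/4$, the two values of $h$ give (3a) and (3b). ∎

**Remark 2.** Under (A), the bound (3a) survives if each call also returns every $\partial_j\partial_{j'}f$ with $j\ne j'$, without noise, at all of its points. Indeed, $\Phi$ is then a sum of functions of single coordinates of $x$. In the modified run, the extra data depend only on $G_k$.

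## 4. Examples

### 4.1. Stencils on Many Coordinates

An affinely independent stencil has no nonzero dependency, so it is blind. A direction is also invisible whenever it takes at most two values on the stencil. These observations give the first three rows of Table 1. The last three rows follow from Section 4.2.

**Table 1.** Optimal exponent of $1/\epsilon$.

| Family | Blind | Exponent |
|---|---|---|
| Forward stencil $\{0,e_1,\dots,e_m\}$ | (A) and (B) | 4 |
| Central stencil $\{\pm e_1,\dots,\pm e_m\}$ | (B) | 4 |
| Cube $\{\pm1\}^m$ | (A) | 4 |
| Three collinear points | no | 3 |
| Rhombus $\{\pm e_1,\pm2e_2\}$ | no | 3 |
| Square $\{\pm1\}^2$ and central stencil $\{\pm e_1,\pm e_2\}$, on separate samples | no | 3 |

Thus the rate of ZOOM is optimal up to logarithms for both of its stencils and every fixed $n_c$. The number of points does not decide the exponent, since the $2^m$ vertices of a cube do worse than three points on a line.

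### 4.2. Stencils on Two Coordinates

**Proposition 1.** A single stencil in $\mathbb R^2$ is blind if and only if it is affinely independent, or it is the vertex set of a rectangle with sides parallel to the axes or to the diagonals.

*Proof.* The listed stencils are blind by Section 4.1. Conversely, suppose (A) holds. The affine functions on $\mathcal S$ form a space of dimension at most three, and this space contains all functions of $v_1$.

If $v_1$ takes three or more values, the two spaces coincide and have dimension three. Then $v_2$ is a function of $v_1$, so $\mathcal S$ consists of three affinely independent points. The same argument applies to $v_2$.

Otherwise, both coordinates take at most two values, and $\mathcal S$ lies in the vertex set of an axis-parallel rectangle. A proper subset of that set is affinely independent. Case (B) follows after a rotation by $45^\circ$. ∎

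Proposition 1 and Definition 1 have three notable consequences.

- **Orientation matters.** A square has exponent $4$ when it is rotated by a multiple of $45^\circ$, and exponent $3$ at every other angle.
- **Two blind stencils can help each other.** The dependency $c_v=v_1v_2$ of the square makes $(1,1)$ visible. The dependency $c_v=v_1^2-v_2^2$ of the central stencil makes $e_1$ visible. Their joint family is not blind.
- **A second-order Taylor expansion does not decide blindness.** Take the four intersection points of $v_2=v_1^2-3$ and $v_1=v_2^2-3$. Their dependency annihilates $v_1^2$ and $v_2^2$. At second order it therefore measures only $\partial_1\partial_2f$, as the square does. Yet $v_1$ takes four values and $v_1+v_2$ takes three, so the exponent is $3$.

## 5. Conclusion

We classified all finite families of coordinate stencils for decentralized stochastic non-convex optimization with fresh, smooth samples. Blind families, including both stencils of ZOOM, need $\epsilon^{-4}$ iterations up to factors in $p$, $n$ and logarithms. All other families achieve the optimal exponent $3$.

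For blind families, the dependence on $p$ and $n$ is also tight up to a logarithm. For the others, a factor of $p$ remains between our bounds. Our constants depend on the stencils, and our lower bounds do not cover dimensions below order $\log^2(1/\epsilon)$.

# Appendix

## A. Proof of Lemma 2

We omit the index of the agent.

**(i) Partial derivatives.** Choose two points $v,v'$ of a stencil and an index $a$ with $v_a\ne v'_a$. Let $P_+$ and $P_-$ be placements that send $e_a$ to $e_j$ and $-e_j$, respectively, and otherwise agree. With independent samples $\xi_\pm$, put

$$D_\pm=F(x+\delta P_\pm v,\xi_\pm)-F(x+\delta P_\pm v',\xi_\pm),\qquad g_j(x)=\frac{D_+-D_-}{2\delta(v_a-v'_a)}.$$

By Assumption 3, $g_j(x)$ is within $CL_f\delta$ of

$$\frac{\langle\nabla F(x,\xi_+),P_+(v-v')\rangle-\langle\nabla F(x,\xi_-),P_-(v-v')\rangle}{2(v_a-v'_a)}.$$

This variable has mean $\partial_jf(x)$ and variance at most $C\zeta^2$. Since $L_f\delta\le\zeta$, part (a) follows.

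**(ii) A reproducing formula.** Work in $\mathbb R^{p_0}$. Consider the signed measures that put mass $c_v$ at $Pv$. Let the stencil range over $\mathfrak S$, let $c$ range over a basis of its dependencies, and let $P$ range over all placements. This gives a finite list of measures $\mu_r$.

By Lemma 1, for each $\omega\ne0$ some $\hat\mu_r(t\omega)$ is a nonzero exponential sum in $t$. Being analytic, it does not vanish on any interval.

Fix a smooth $\eta\ge0$ that is supported in $[1,2]$ and positive on $(1,2)$. Then

$$\mathcal A(\omega)=\int_0^\infty\sum_r|\hat\mu_r(t\omega)|^2\,\eta(t\|\omega\|)\,\frac{dt}t$$

is smooth, positive, even and homogeneous of degree zero on $\omega\ne0$. Define

$$\hat\psi_r(\omega)=\frac{\overline{\hat\mu_r(\omega)}\,\eta(\|\omega\|)}{\mathcal A(\omega)},\qquad\hat\Theta(\omega)=\int_1^\infty\sum_r(\hat\psi_r\hat\mu_r)(t\omega)\,\frac{dt}t,\qquad\hat\Theta(0)=1.$$

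We have $\hat\Theta=1$ for $\|\omega\|\le1$ and $\hat\Theta=0$ for $\|\omega\|\ge2$. Thus $\psi_r$ and $\Theta$ are real Schwartz functions that depend only on $\mathfrak S$, and $\int\Theta=1$.

Let a subscript $t$ denote mass-preserving dilation, and let $t_1=\zeta/L_f$. Taking Fourier transforms shows that

$$\Theta_\delta=\Theta_{t_1}+\sum_r\int_\delta^{t_1}\psi_{r,t}*\mu_{r,t}\,\frac{dt}t.$$

**(iii) Hessian entries.** Given $j,j'$, choose $p_0$ coordinates containing them, and take convolutions in these coordinates. The function $f$ grows at most quadratically, and its weak second derivatives are bounded by $L_f$. Since $\int\partial_{j'}\Theta=0$,

$$\begin{aligned}\Theta_\delta*\partial_j\partial_{j'}f(z)={}&\int\partial_{j'}\Theta(y)\,\frac{\partial_jf(z-t_1y)-\partial_jf(z)}{t_1}\,dy\\&+\sum_r\int_\delta^{t_1}\!\!\int\partial_j\partial_{j'}\psi_r(y)\,\frac{(\mu_{r,t}*f)(z-ty)}{t^2}\,dy\,\frac{dt}t.\end{aligned}\tag{6}$$

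Estimate each line with one sample, drawn with density proportional to the absolute value of its kernel and weighted by the kernel's sign and total mass.

In the first line, replace the two derivatives by $g_j$. This takes four calls. The second moment is at most $C(L_f^2+\zeta^2/t_1^2)\le CL_f^2$, and the bias is at most $CL_f\delta/t_1$.

In the second line, replace $f$ by $F(\cdot,\xi)$. This takes one call and introduces no bias. Since $\mu_r$ annihilates affine functions, $|\mu_{r,t}*F|\le CL_ft^2$ almost surely. The kernel has total mass at most $C\ell$, so the estimate is bounded by $C\ell L_f$.

The sum $\hat H_{jj'}(z)$ of the two estimates satisfies $\mathbb E\hat H_{jj'}^2\le C\ell^2L_f^2$.

**(iv) Increments.** Draw $(j,j')$ uniformly from $\{1,\dots,p\}^2$, draw $s$ uniformly from $[0,1]$, and draw $Z\sim\mathcal N(0,I_p)$. Put

$$d(x,w)=p^2\,w_{j'}\,\hat H_{jj'}(x+sw+\tau Z)\,e_j.$$

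Then $\mathbb E\|d\|^2\le C\ell^2p^3L_f^2\|w\|^2$.

Averaging the left side of (6) over $Z$ gives $\Theta_\delta*\partial_j\partial_{j'}\tilde f$. Gaussian smoothing makes $\partial_j\partial_{j'}\tilde f$ Lipschitz with constant $L_f/\tau$, so this convolution differs from $\partial_j\partial_{j'}\tilde f$ by at most $CL_f\delta/\tau$.

As $\tau\le t_1$, every entry has total bias at most $CL_f\delta/\tau$. The bias matrix therefore has norm at most $CpL_f\delta/\tau$. Integrating over $s$ proves (b). ∎

## B. Proof of Lemma 3

**(i) Construction.** Put $\kappa=1+\|\phi'\|_\infty$, and fix the following smooth functions:

- $\varrho$ is even and convex, vanishes on $[-1,1]$, and has $\varrho'=\kappa$ on $[2,\infty)$;
- $\chi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$;
- $\gamma(t)=(1+\tanh3t)/2$, $\ \Gamma(s)=\chi(10s-7)$ and $\Psi(s)=\chi((10s-6)/3)$.

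Take a complete binary tree with leaves $1,\dots,N$ at level $0$, and let $r_l=2^{l/2}$. Every node $\nu$ has a free key $b_\nu$, and every internal node has a further free key $a_\nu$. Leaf $k$ also has the hard key $\theta_k$.

The keys are ordered recursively. A leaf lists $\theta_k$ and then $b_\nu$. An internal node lists its left subtree, then $a_\nu$, then its right subtree, and then $b_\nu$.

Split $z$ into $2J+1$ blocks of length $d'$. On each level, one block is shared by all the keys $b_\nu$. On each positive level, another block is shared by all the keys $a_\nu$.

In a block of level $l$, use the coordinates $w_j=\sqrt{d'}z_j/r_l$. In the block $y$, use $w_j=\sqrt d\,y_j$. Write $\operatorname{av}$ for the average over the coordinates of a block. The *scores* of a free key $a$ and of a hard key are

$$s(a)=\operatorname{av}\gamma(a_jw_j),\qquad s(\theta_k)=\operatorname{av}\gamma\big(\theta_{kj}(w_j-8k)\big).$$

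A point hits a key if the score is at least $0.6$. Since $\gamma(t)+\gamma(-t)=1$, Hoeffding's inequality gives (b).

Let $A_\nu=\Gamma(s(a_\nu))$ and $B_\nu=\Gamma(s(b_\nu))$. On the block $y$, let

$$R_k=8\kappa k-\operatorname{av}\varrho(w_j-8k),$$

so that $0\le R_{k+1}-R_k\le16\kappa$. Put $E_0=1$ and $E_l=2E_{l-1}+3r_l$, which gives $E_l\le9\cdot2^l$.

For leaf $k$, define

$$H_\nu=R_k+\Gamma(s(\theta_k))\,s(b_\nu).$$

For a node of level $l\ge1$ with left child $\nu_0$ and right child $\nu_1$, define

$$\begin{aligned}V_0&=H_{\nu_0}+r_lB_{\nu_0}s(a_\nu),\\V_1&=H_{\nu_1}+r_lB_{\nu_1}s(b_\nu)+E_{l-1}+r_l,\\H_\nu&=(1-A_\nu)V_0+A_\nu V_1+r_l\Psi(s(a_\nu)).\end{aligned}$$

Finally, let $\Omega$ be the sum of $r_l\operatorname{av}\varrho(w_j)$ over all blocks of $z$, and set

$$G=\Omega-H_{\rm root}-\Phi.$$

**(ii) Proof of (a).** Suppose the leaves below $\nu$ are $k_0,\dots,k_1$. Induction on the level gives

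$$R_{k_0}\le H_\nu\le R_{k_1}+E_l,\qquad0\le V_1-V_0\le Cr_l^2.\tag{7}$$

The function $\Phi$ is bounded, and $R_N\le8\kappa N$. Hence $G$ is coercive and $G(0)-\min G\le CN$.

A score of level $l$ has gradient $\mathcal O(1/r_l)$ and Hessian $\mathcal O(1/r_l^2)$. The same holds for $\Gamma$ and $\Psi$ applied to it. By (7) and the product rule, the gradient bound for $H_\nu$ exceeds that for its children by at most $Cr_l$. Summing the geometric series gives $\|\nabla H_\nu\|\le Cr_l$.

The Hessian of $H_\nu$ is a convex combination of those of its children, plus terms of total norm at most

$$C+2\|\nabla A_\nu\|\,\|\nabla V_1-\nabla V_0\|+(V_1-V_0)\|\nabla^2A_\nu\|\le C.$$

Thus $\|\nabla^2H_{\rm root}\|\le CJ$. The functions $\Omega$ and $\Phi$ have bounded Hessians, which proves (a).

**(iii) Proof of (c).** Put

$$\mu_0=\min\Big\{1,\min_{[0.7,0.8]}\Psi'\Big\},\qquad4c_0=\min\Big\{1,\ \mu_0\min_{[-2,1]}\gamma'\Big\}.$$

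We use two facts.

*Fact 1.* In a block of level $l$, suppose that $\|\mu r_l\nabla s(a)-\nabla\Omega\|<c_0$ for some number $\mu\ge\mu_0$. Then $s(a)>0.9$.

To see this, take a coordinate with $t=a_jw_j<1$. The corresponding component, multiplied by $a_j$, equals $(\mu\gamma'(t)-\varrho'(t))/\sqrt{d'}\ge4c_0/\sqrt{d'}$. Such coordinates therefore form a fraction less than $1/16$ of the block. Hence $s(a)>\frac{15}{16}\gamma(1)>0.9$.

*Fact 2.* If $\|\nabla_y(R_k+\Phi)+\mu\nabla_ys(\theta_k)\|<c_0$ for some $\mu\ge0$, then $s(\theta_k)>0.9$.

Here let $t=\theta_{kj}(w_j-8k)<1$, and multiply the $j$th component by $\theta_{kj}\sqrt d$. For $t\ge-2$, the term $\Phi$ contributes $1$ and the other terms are nonnegative. For $t<-2$, the term $R_k$ contributes $\kappa$, the term $\Phi$ contributes at least $1-\kappa$, and the score term is nonnegative. The result is at least $1$ in both cases, and the same count applies.

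We now prove the following claim by induction on the level $l$ of $\nu$.

*Claim.* Let $\mu\ge0$. Suppose that, at some point, the gradient of $H_\nu+\mu B_\nu+\Phi-\Omega$ in $y$ and in the blocks of level at most $l$ has norm less than $c_0$. Then $B_\nu=1$ at that point.

For a leaf, Fact 2 gives $\Gamma(s(\theta_k))=1$. Fact 1, applied to the block of $b_\nu$, then gives $B_\nu=1$.

For an internal node, write $s=s(a_\nu)$. In the block of $a_\nu$, the gradient is $\mu'r_l\nabla s-\nabla\Omega$ with

$$\mu'=\Gamma'(s)(V_1-V_0)/r_l+(1-A_\nu)B_{\nu_0}+\Psi'(s).$$

All three terms are nonnegative by (7).

- If $0.7\le s\le0.8$, then $\mu'\ge\mu_0$, contradicting Fact 1.
- If $s<0.7$, then $A_\nu=0$. In $y$ and the lower blocks, the gradient has the form in the claim for $\nu_0$. Thus $B_{\nu_0}=1$ and $\mu'\ge1$, again contradicting Fact 1.

So $s>0.8$ and $A_\nu=1$. The claim for $\nu_1$ now gives $B_{\nu_1}=1$. Fact 1, applied to the block of $b_\nu$, gives $B_\nu=1$.

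The claim at the root, with $\mu=0$, proves (c).

**(iv) Proof of (d).** Define $G_k$ from $\Omega-H_{\rm root}$ by replacing with zero every factor $\Gamma(s(\cdot))$ or $\Psi(s(\cdot))$ that belongs to $\theta_k$ or to a later free key. These factors vanish near any point that hits none of those keys.

After the replacement, the function at leaf $k$ is $R_k$. At an ancestor with leaf $k$ in its left subtree, we have $A_\nu=B_{\nu_0}=\Psi(s(a_\nu))=0$, so $H_\nu=H_{\nu_0}$. At an ancestor with leaf $k$ in its right subtree, we have $B_{\nu_1}=0$, and every remaining key outside that subtree precedes $\theta_k$. By induction along the path to the root, $G_k$ depends only on the keys before $\theta_k$. ∎

## C. Proof of Lemma 4

Choose a unit vector $\bar g$ with $\langle\bar g,P(v-v')\rangle\ne0$ for all placements $P$ and all distinct points $v,v'$ of each stencil. This is possible because there are finitely many conditions. The functions $\Xi_e$ are

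$$\beta_0,\qquad\frac{\zeta\lambda}{4\kappa}\,\phi(x_j/\lambda-q),\qquad\beta_1\,\phi(\langle\bar g,x\rangle/\lambda_1-q),\qquad j\le p,\ q\in\mathbb Z,\tag{8}$$

with parameters chosen below.

At any point, at most eight values of $q$ contribute for each $j$, and likewise in the third group. The second group therefore contributes at most $\zeta^2/2$ to the variance of each partial derivative. Its Hessian is diagonal, with norm at most $C\Lambda\zeta/\lambda$. For any fixed $\beta_1$, the first and second derivatives of the third group tend uniformly to zero as $\lambda_1\to\infty$.

Let $X=x+\delta P\mathcal S$ be the point set of a call. For each $j$, at most $|\mathcal S|$ of the functions $\varphi_{kj}$ are nonzero somewhere on $X$. For all the others, take $\alpha_{kj}=0$.

**(i) An arbitrary family.** Take $\beta_1=0$ and $\lambda=h/\sqrt d$. Then $C\Lambda\zeta/\lambda\le L_f/2$ for large $C_1$, so (a) holds.

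Each $\varphi_{kj}$ equals a function in the second group of (8) times $4\kappa\epsilon_1/(\zeta\sqrt d)$. This factor is at most $C\epsilon/\sigma_1$. Use this representation for the at most $m|\mathcal S|$ nonzero functions whose coordinate $j$ is used by $P$.

The remaining $\varphi_{kj}$ are constant on $X$ and uniformly bounded. Represent them by the constant function $\beta_0$. Taking $\beta_0$ large proves (b).

**(ii) A blind family.** Choose $\beta_1$, $\lambda_1$, $\lambda$ and $\beta_0$, in this order, each sufficiently large given the preceding ones. Then (a) holds. For (b), there are two cases.

*The diameter of $X$ exceeds $\lambda$.* The numbers $\langle\bar g,x'\rangle$ for $x'\in X$ are then more than $8\lambda_1$ apart. For each $x'\in X$, choose $q$ with $\langle\bar g,x'\rangle/\lambda_1-q\in[1,2]$. The corresponding function in the third group is at least $\beta_1$ at $x'$ and vanishes on the rest of $X$. These functions represent each $\varphi_{kj}$ with coefficients at most $C\epsilon h/\beta_1$. For large $\beta_1$, this proves (b).

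*The diameter of $X$ is at most $\lambda$.* The value $\varphi_{kj}(x+\delta Pv)$ depends on $v$ only through $\langle\omega_j,v\rangle$, where $\omega_j=P^\top U^\top e_j$. By the choice of $U$, the vector $\omega_j$ is zero or invisible. Hence, on $\mathcal S$,

$$\varphi_{kj}(x+\delta Pv)=\text{const}+\delta\langle\pi_{kj},v\rangle.$$

Choose the slope $\pi_{kj}$ of least norm. Then $\delta\pi_{kj}$ is a fixed linear function of the differences between the values on $X$. These differences are at most $C\delta\epsilon\|\omega_j\|/\sqrt d$, so

$$\sum_{k,j}\|\pi_{kj}\|^2\le\frac{C\epsilon^2}d\sum_j\|\omega_j\|^2\le\frac{C\epsilon^2}d\|UP\|_F^2\le\frac{C\epsilon^2}p.$$

For each coordinate $j'$ used by $P$, there is an integer $q$ such that $\lambda\phi(x'_{j'}/\lambda-q)=x'_{j'}-\lambda q$ for all $x'\in X$. Thus $m$ functions of the second group reproduce the slope of $\varphi_{kj}$, with a coefficient vector of norm $4\kappa\|\pi_{kj}\|/\zeta$. The sum of the squared coefficients over all $k,j$ is at most $C\epsilon^2/(p\zeta^2)=C\epsilon^2/\sigma_1^2$.

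What remains of each $\varphi_{kj}$ is a constant of size at most $C\epsilon(h+\lambda)$, uniformly over all calls. Represent it by the constant function $\beta_0$. Taking $\beta_0$ large completes the proof. ∎
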